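\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathbf{A}}
\newcommand{\htop}{h_{\mathrm{top}}}

\begin{document}
\title[An Entropy Threshold for Alternating Observation]
{An Entropy Threshold for Alternating Boundary Observation of Waves in Analytic Ovals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the \textit{exact observability} of the wave equation in a smooth convex planar domain with positive curvature. A finite union $\Gamma$ of open boundary arcs, satisfying the geometric control condition, is covered by $m$ open sensors. Only $r$ of them may be active at each time, according to a schedule independent of the solution. Let $h_\Gamma$ be the entropy of the billiard per reflection in $\Gamma$; for the whole boundary this is the topological entropy of the billiard map. If $r/m>1-e^{-h_\Gamma}$, then for every small enough switching time each such cover admits an observing schedule. If $r/m<1-e^{-h_\Gamma}$ and the boundary is real analytic, then for each prescribed minimal time between switches there is a cover which admits none. For two alternating sensors the critical entropy is thus $\log 2$, and both alternatives occur. In smooth convex domains of higher dimension with positive curvatures we prove the sufficient condition for covers of the whole boundary, with a switching time depending on the cover.
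\end{abstract}

\maketitle

\section{Introduction and formulation of the main results}
\label{s:intro}
We consider the Dirichlet problem
\begin{equation}
\label{wave}
\begin{aligned}
u_{tt}-\Delta u&=0\,,&\qquad&\text{in }\Omega\times(0,T)\,,\\
u&=0\,,&&\text{on }\partial\Omega\times(0,T)\,,\\
(u,u_t)|_{t=0}&=(u_0,u_1)\in H^1_0(\Omega)\times L^2(\Omega)\,,
\end{aligned}
\end{equation}
when the normal derivative $\partial_\nu u$ is measured by several sensors which cannot all work at once. Here $\Omega\subset\R^d$, $d\geq2$, is bounded and convex, and its boundary is of class $C^\infty$ with positive principal curvatures. For $d=2$ such a domain is called an \textit{oval}.

The problem comes from Agresti, Andreucci and Loreti \cite{AAL}. They characterize the ways of alternating between the two ends of a string which give observability, and they find that the switching time $T_0$ can be arbitrarily small. For $d>1$ their multiplier method (see also \cite{AAL2}) needs a lower bound on $T_0$. They suggest that this bound is due to the method, and they ask, for two pairs of sides of a square, whether it can be removed. The general question behind this is the following: \textit{if some sensors observe the wave when used together, can they do so by taking turns quickly enough?} We show that in analytic ovals the answer is governed by the numerical value of the entropy of the billiard.

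\begin{definition}[Splittings and schedules]
Let $\Gamma\subset\partial\Omega$ be open and let $1\leq r<m$ be integers. An \textit{$m$-splitting} of $\Gamma$ is a family of open sets $\Gamma_1,\dots,\Gamma_m$, the \textit{sensors}, whose union is $\Gamma$.

An \textit{$r$-schedule with dwell time $T_0$} is a map $t\mapsto A(t)\subset\{1,\dots,m\}$, with $\#A(t)\leq r$, which is constant on each $[s_j,s_{j+1})$, where the \textit{switching times} $0=s_0<s_1<\dots$ satisfy $s_{j+1}-s_j\geq T_0$. It has \textit{constant rate $T_0$} if $s_j=jT_0$. Sensor $i$ is \textit{active} at time $t$ if $i\in A(t)$; it may stay active over consecutive intervals.
\end{definition}

\begin{definition}[Observing schedules]
Let $\Sigma$ be the open set of the $(x,t)\in\partial\Omega\times(0,\infty)$ such that $x$ lies in a sensor which is active in a neighbourhood of $t$. The schedule is \textit{observing} if there are $T,c>0$ such that all solutions of \eqref{wave} satisfy
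\begin{equation}
\label{obs}
\int_{\Sigma\cap\{t<T\}}|\partial_\nu u|^2\,d\mathcal H^{d-1}\,dt\geq c\left(\|u_0\|^2_{H^1_0(\Omega)}+\|u_1\|^2_{L^2(\Omega)}\right).
\end{equation}
\end{definition}

Let $M=\{(x,\xi)\in\partial\Omega\times S^{d-1}:\xi\cdot\nu(x)\leq0\}$, with $\nu$ the outer normal, and let $f:M\to M$ be the billiard map. We write $\htop$ for its topological entropy and $h_\mu$ for the entropy of an invariant probability measure $\mu$. For $E\subset\partial\Omega$ we put $\mu(E):=\mu\{(x,\xi):x\in E\}$.

\subsection{Two-dimensional case ($d=2$)}
We assume that $\Gamma$ is $\partial\Omega$ or a finite union of open arcs, and that every billiard trajectory meets $\Gamma$. The latter is the geometric control condition of \cite{BLR}, so that the sensors observe the wave when used together. The \textit{entropy per reflection in $\Gamma$} is
\begin{equation}
\label{hGamma}
h_\Gamma:=\sup_\mu\frac{h_\mu}{\mu(\Gamma)}\,,
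\end{equation}
where $\mu$ ranges over the ergodic invariant probability measures on the interior of $M$. The denominators are positive by assumption, and $h_{\partial\Omega}=\htop$ by the variational principle. Our main result is the following.

\begin{theorem}[Entropy threshold]
\label{t:main}
Let $\Omega$ be an oval, let $\Gamma$ be as above and let $1\leq r<m$.
\begin{itemize}
\item[$i)$] Suppose that $r/m>1-e^{-h_\Gamma}$. Then there is $T_*>0$, depending only on $\Omega$, $\Gamma$ and $r/m$, such that for all $T_0\in(0,T_*]$ every $m$-splitting of $\Gamma$ admits an observing $r$-schedule with constant rate $T_0$.
\item[$ii)$] Suppose that $r/m<1-e^{-h_\Gamma}$ and that $\partial\Omega$ is real analytic. Then for every $T_0>0$ there is an $m$-splitting of $\Gamma$ into finite unions of arcs which admits no observing $r$-schedule with dwell time $T_0$.
\end{itemize}
\end{theorem}

In an analytic oval, therefore, $1-e^{-h_\Gamma}$ is exactly the critical fraction of active sensors above which, for some $T_0$, all splittings can be used. For two sensors, as in \cite{AAL}, we obtain the next statement.

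\begin{corollary}
\label{c:two}
Let $\Omega$ be an analytic oval, $\Gamma=\partial\Omega$, $m=2$ and $r=1$. The conclusion of $i)$ holds if $\htop<\log2$, and that of $ii)$ holds if $\htop>\log2$. Both cases occur: $\htop$ takes every value in $[0,\log(1+\sqrt2)]$ among analytic ovals.
\end{corollary}

\begin{remark}
Positive entropy, which is generic among analytic ovals \cite[Corollary 2.7]{BFLS}, is thus not by itself an obstruction for given $m$ and $r$. The splittings in $ii)$ depend on $T_0$. They are obtained by cutting the boundary into very short arcs and assigning these to the sensors at random. With probability close to one, a single such splitting defeats all schedules at once; see Proposition \ref{p:escape}.
\end{remark}

\begin{remark}
In $i)$ the order of activation is chosen in terms of the splitting and need not be cyclic, and we give no bound on $T$. We do not treat domains with corners, such as the square, nor the case $r/m=1-e^{-h_\Gamma}$.
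\end{remark}

Let us compare Theorem \ref{t:main} with earlier work. Le Rousseau, Lebeau, Terpolilli and Tr\'elat \cite{LLTT} proved that a given time-dependent region is observing if it catches all rays. We use their theorem, and our task is to decide whether such a region can be assembled from given sensors.

The closest work on that question is by Letrouit \cite{Letrouit}, for interior observation. He catches all geodesics with a small, slowly moving ball under a recurrence assumption, and he uses a horseshoe between three obstacles to show that sufficiently small and slow balls may fail. He also notes that a fast enough ball always succeeds. This last argument is not available on the boundary, which a ray touches only at isolated instants.

De Hoop, Kykk\"anen and Tr\'elat \cite{HKT} use fast switching on finite-dimensional spectral windows and obtain asymptotic observability in the Ces\`aro sense, in particular for caps on the boundary of a ball. Part $ii)$ shows that the high frequencies can obstruct exact observability. In the switching controls of Zuazua \cite{Zuazua} the schedule may depend on the data, which is a different problem. We know of no earlier sharp threshold for the existence of an observing schedule.

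\subsection{Higher-dimensional case ($d\geq3$)}
Here we prove the sufficient condition, without uniformity in the splitting.

\begin{theorem}
\label{t:higher}
Let $\Omega\subset\R^d$ be as above and let $r/m>1-e^{-\htop}$, with $1\leq r<m$. For every $m$-splitting of $\partial\Omega$ there is $T_*>0$ such that, for all $T_0\in(0,T_*]$, the splitting admits an observing $r$-schedule with constant rate $T_0$.
\end{theorem}

By the duality argument of \cite{Lions}, inequality \eqref{obs} is equivalent to exact controllability in $L^2(\Omega)\times H^{-1}(\Omega)$, in time $T$, by Dirichlet controls in $L^2(\Sigma)$. All our statements can therefore be read with actuators in place of sensors.

\medskip
\paragraph{\textbf{Overview}}
The threshold is suggested by a count. There are about $e^{n\htop}$ distinguishable rays with $n$ reflections, and each of them avoids randomly chosen sensors with probability $(1-r/m)^n$.

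After the preliminaries of Section \ref{s:prelim}, we prove $i)$ in Section \ref{s:above} by fixing the splitting and taking a random schedule. This is a random covering argument of the kind introduced by Shannon \cite{Shannon}. The main work is the proof of $ii)$ in Section \ref{s:below}. There the splitting is random, and the difficulty is that finitely many random choices must serve against all schedules and for all times. Theorem \ref{t:higher} is proved in Section \ref{s:higher}. Section \ref{s:applications} contains the proof of Corollary \ref{c:two}, an example and some open problems.

\section{Preliminary results}
\label{s:prelim}
For $z=(x,\xi)\in M$ let $\tau(z)$ be the length of the chord which leaves $x$ in the direction $\xi$. Then
\[
f(x,\xi)=\big(x',\,\xi-2(\xi\cdot\nu(x'))\nu(x')\big)\,,\qquad x'=x+\tau(z)\xi\,.
\]
Giving $\tau$ a negative sign for outward directions, we extend $f$ to a smooth diffeomorphism of the closed manifold $\partial\Omega\times S^{d-1}$. Smoothness at tangent directions follows from the implicit function theorem applied to $F(x+\tau\xi)/\tau$, with $F$ a defining function of $\Omega$. The extension is analytic if $\partial\Omega$ is analytic. It fixes $\partial M$ pointwise and commutes with $(x,\xi)\mapsto(x,-\xi)$. We write $x_k(z)$ for the base point of $f^kz$.

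A \textit{ray} is an orbit $(f^kz)_{k\in\Z}$ in the interior of $M$, together with times $t_k$ such that $t_{k+1}-t_k=\tau(f^kz)$. The pairs $(x_k,t_k)$ are its \textit{reflections}, and the ray is \textit{caught} if one of them lies in $\Sigma$. A \textit{gliding ray} is a unit speed geodesic $x(t)$ of $\partial\Omega$; it is caught if $(x(t),t)\in\Sigma$ for some $t$. In our domains there are no other generalized rays and no diffractive points. We use the wave equation only through the following known result.

\begin{theorem}
\label{t:rays}
$i)$ If all rays and all gliding rays are caught in a bounded interval of time, the schedule is observing \cite[Section 4]{LLTT}.

$ii)$ If some ray has no reflection in $\overline\Sigma$, the schedule is not observing \cite{Ralston,BLR}.
\end{theorem}

The next lemma controls the rays which are close to gliding. It also shows that reflections do not accumulate in finite time.

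\begin{lemma}
\label{l:glancing}
There is $H>0$ such that, in the interior of $M$,
\begin{equation}
\label{logtau}
|\log\tau\circ f-\log\tau|\leq H\tau\,,
\end{equation}
and such that $h_\mu\leq H\int\tau\,d\mu$ for every invariant probability measure $\mu$ with compact support in the interior of $M$.
\end{lemma}
\begin{proof}
Near $\partial M$ let $y=-\xi\cdot\nu(x)$, and let $k>0$ be the normal curvature in the direction of the tangential part of $\xi$. Taylor's formula gives $\tau=2y/k+O(y^2)$ and $y\circ f=y+O(y^2)$. Thus $\tau$ vanishes simply on $\partial M$, and the smooth positive function $\tau\circ f/\tau$ equals $1$ there. Regarding $M$ as a subset of $\R^{2d}$, we get
\[
f(z)=z+\tau(z)V(z)\,,\qquad \log\tau\circ f=\log\tau+\tau U\,,
\]
with $V$ and $U$ smooth on $M$. This proves \eqref{logtau}.

Differentiating the two identities, we find $\|Df\,v\|\leq(1+C\tau)\|v\|$ for the norm $\|v\|=|v|+|d\tau(v)|/\tau$. Hence the Lyapunov exponents of an ergodic $\mu$ as in the statement are at most $C\int\tau\,d\mu$. Ruelle's inequality \cite{Ruelle} and the ergodic decomposition complete the proof.
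\end{proof}

Let $K$ be a compact invariant subset of the interior of $M$. The rays with orbit in $K$ form a compact metric space $X_K$, the suspension of $f|_K$ with roof $\tau$, on which time translation acts as a continuous flow. A set of rays is $(T,\e)$-\textit{separated} if the flow takes any two of them to distance greater than $\e$ at some time in $[0,T]$. If $\e$ is fixed, the sets $E_T\subset X_K$ are $(T,\e)$-separated and $g\in C(\partial\Omega)$, then
\begin{equation}
\label{pressure}
\limsup_{T\to\infty}\frac1T\log\sum_{y\in E_T}\exp\Big(-\sum_{0\leq t_k(y)\leq T}g(x_k(y))\Big)\leq\sup_\mu\frac{h_\mu-\int g\,d\mu}{\int\tau\,d\mu}\,,
\end{equation}
where $\mu$ ranges over the invariant probability measures on $K$. This is the variational principle for the pressure, combined with Abramov's formula (see \cite{BR}). It is applied to the potential which equals $-2g(x)\tau^{-1}\sin^2(\pi s/\tau)$ at time $s\in[0,\tau]$ after a reflection at $x$. We shall also use Newhouse's theorem \cite{Newhouse} that $\mu\mapsto h_\mu$ is upper semicontinuous for $C^\infty$ maps.

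Finally, let $d=2$. A \textit{horseshoe} is an infinite, totally disconnected, transitive, locally maximal hyperbolic set $\Lambda$. We denote its unstable bundle by $E^u$ and its topological entropy by $h(\Lambda)$. For invariant manifolds, local product structure and Markov partitions we refer to \cite{KH}. We need Katok's theorem \cite{Katok} in the form given in \cite[Theorem 3.3]{ACW}, and the dimension formula of \cite{MM}.

\begin{theorem}
\label{t:katok}
Consider a $C^2$ diffeomorphism $f$ of a closed surface.

$i)$ Let $\mu$ be ergodic with $h_\mu>0$, and let $\chi$ be its positive Lyapunov exponent. Given $\eta>0$ and a weak$^*$ neighbourhood $\mathcal V$ of $\mu$, there is a horseshoe $\Lambda$ with $h(\Lambda)>h_\mu-\eta$, whose invariant probability measures all lie in $\mathcal V$, and on which
\[
C^{-1}e^{(\chi-\eta)k}\leq\|Df^k|_{E^u}\|\leq Ce^{(\chi+\eta)k}\,,\qquad k\geq0\,.
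\]

$ii)$ For a horseshoe $\Lambda$, let $\delta$ be such that $-\delta\log\|Df|_{E^u}\|$ has zero pressure on $\Lambda$. Then the part of $\Lambda$ in an unstable arc of small radius $s$, centred at a point of $\Lambda$, has $\delta$-dimensional Hausdorff measure between $C^{-1}s^\delta$ and $Cs^\delta$ (see also \cite[Section 22]{Pesin}).
\end{theorem}

\section{Two-dimensional case: above the threshold}
\label{s:above}
The first two lemmas hold in any dimension. We put $p=r/m$ and fix $\beta$ with $0<\beta<-\log(1-p)$.

\begin{lemma}
\label{l:random}
For every $a>0$ there is $T_*=T_*(a,\beta,p)\in(0,a/4)$ such that, for each $T_0\leq T_*$, some random $r$-schedule with constant rate $T_0$ has the following property. Let $0=\sigma_0<\sigma_1<\dots<\sigma_n$ have gaps at least $a$, and let $i_1,\dots,i_n\in\{1,\dots,m\}$. Then, except with probability at most $e^{-\beta n}$, there is $l\geq1$ such that sensor $i_l$ is active throughout $[\sigma_l-T_0,\sigma_l+T_0]$.
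\end{lemma}
\begin{proof}
Start from any set of $r$ sensors. At each time $jT_0$, independently, keep the active set with probability $1-\eta$, and otherwise replace it by a uniformly chosen set of $r$ sensors.

The interval $(\sigma_{l-1}+T_0,\sigma_l-T_0]$ contains at least $a/T_0-3$ multiples of $T_0$, and $(\sigma_l-T_0,\sigma_l+T_0]$ contains two. Given the schedule up to time $\sigma_{l-1}+T_0$, the $l$-th event therefore has probability at least
\[
\big(1-(1-\eta)^{a/T_0-3}\big)\,p\,(1-\eta)^2\,.
\]
This exceeds $1-e^{-\beta}$ if first $\eta$ and then $T_*$ are chosen small.
\end{proof}

Fix now $a>0$, $T_0\leq T_*$, a splitting of $\Gamma$, a compact set $\Gamma'\subset\Gamma$ and a set of times $\Theta\subset[a,\infty)$. For a ray $y$, let $n_T(y)$ be the largest number of its reflections in $\Gamma'\times(\Theta\cap[0,T])$ whose times are at mutual distance at least $a$.

\begin{lemma}
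\label{l:cover}
Let $K$ be a compact invariant subset of the interior of $M$, and let $Y\subset X_K$. There is $\e>0$ with the following property. If $E_T$ is a maximal $(T,\e)$-separated subset of $Y$ and
\begin{equation}
\label{firstmoment}
\sum_{y\in E_T}e^{-\beta n_T(y)}<1\,,
\end{equation}
then some $r$-schedule with constant rate $T_0$ catches every ray of $Y$, at a time within $T_0$ of $\Theta\cap[0,T]$.
\end{lemma}
\begin{proof}
Choose $\lambda>0$ such that the $\lambda$-neighbourhood in $\partial\Omega$ of each $x\in\Gamma'$ lies in one sensor $\Gamma_{i(x)}$. Choose $\e$ so that, whenever two rays stay within $\e$ during $[0,T]$, each reflection $(x,t)$ of the first with $t\in[0,T]$ is matched by a reflection $(x',t')$ of the second with $|x-x'|<\lambda$ and $|t-t'|<T_0$.

By Lemma \ref{l:random} and \eqref{firstmoment}, there is a schedule for which every $y\in E_T$ has a reflection $(x,t)\in\Gamma'\times(\Theta\cap[0,T])$ with $i(x)$ active on $[t-T_0,t+T_0]$. By maximality, every ray of $Y$ stays within $\e$ of some $y\in E_T$, and so it is caught.
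\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} $i)$]
Take $h_\Gamma<\beta<-\log(1-p)$. By Lazutkin's theorem \cite{Lazutkin}, each boundary component of the annulus $M$ is a limit of essential invariant circles. Such a circle bounds an invariant collar.

\textbf{Step 1.} We choose $T_*$ without reference to the splitting. Fix a closed arc $\Gamma^0\subset\Gamma$ of positive length and a small $a_1>0$. Take two collars so thin that on them $\tau\leq a_1$ and each chord advances along $\partial\Omega$, in a fixed sense, by an arc of length between $\tau$ and $2\tau$.

Along a ray in these collars we can select reflections with time gaps in $[a_1,2a_1]$, hence with gaps at most $4a_1$ in arc length. During $[a_1,T]$ the ray makes at least $T/|\partial\Omega|-O(1)$ turns. So at least $c_1T/a_1-O(1)$ selected reflections lie in $\Gamma^0\times[a_1,T]$, where $c_1=|\Gamma^0|/(8|\partial\Omega|)$. We fix $a_1$ so small that $\beta c_1/a_1>H$.

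Let $K_0$ be the closed annulus between the two collars. Put $a=\min\{a_1,\min_{K_0}\tau\}$ and $\Theta=[a,\infty)$, and take $T_*$ from Lemma \ref{l:random}.

\textbf{Step 2.} Let a splitting and $T_0\leq T_*$ be given. We divide the rays into three families, each invariant under time translation. It suffices to catch each family in bounded time, for the three schedules can then be run one after another.

Choose an arc contained in one sensor, and two thinner collars in which the steps along $\partial\Omega$ are less than half the length of this arc. Keeping that sensor active for a time $3|\partial\Omega|$ or more, we catch the rays in the thinner collars and the gliding rays.

Let $K_1$ consist of the two closed annuli between the first and the second pair of circles. Apply Lemma \ref{l:cover} with $Y=X_{K_1}$ and $\Gamma'=\Gamma^0$. By \eqref{pressure} with $g=0$ and Lemma \ref{l:glancing}, $\#E_T\leq e^{(H+o(1))T}$. Step 1 then gives \eqref{firstmoment} for large $T$.

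It remains to treat $K_0$. By \eqref{hGamma} and the ergodic decomposition, $h_\mu<\beta\mu(\Gamma)$ for every invariant probability measure on $K_0$. Let $g_j\geq0$ be continuous functions, compactly supported in $\Gamma$, which increase to the indicator function of $\Gamma$. By upper semicontinuity of the entropy, the sets $\{\mu:h_\mu\geq\beta\int g_j\,d\mu\}$ are compact. They decrease to the empty set, so one of them is empty. For that $j$, again by semicontinuity,
\[
\max_\mu\Big(h_\mu-\beta\int g_j\,d\mu\Big)<0\,.
\]
Take $Y=X_{K_0}$ and $\Gamma'=\operatorname{supp}g_j$. All chords have length at least $a$, so that $n_T(y)\geq\sum_{0\leq t_k\leq T}g_j(x_k)-1$. Now \eqref{pressure} with $g=\beta g_j$ gives \eqref{firstmoment} for large $T$. We conclude by Theorem \ref{t:rays} $i)$.
\end{proof}

\section{Two-dimensional case: below the threshold}
\label{s:below}
In this section $\partial\Omega$ is analytic, $q=1-r/m$ and $h_\Gamma>-\log q$. After a dilation we identify $\partial\Omega$ with $\R/\Z$ by arc length, and $|x-x'|$ denotes the distance in $\R/\Z$. We write $z=(x,\alpha)$, where $\alpha\in[0,\pi]$ is the angle with the positive tangent, and $f^kz=(x_k,\alpha_k)$. The first variation of the length of a chord is
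\begin{equation}
\label{variation}
d\tau=\cos\alpha_1\,dx_1-\cos\alpha_0\,dx_0\,.
\end{equation}

\subsection{Choice of a horseshoe}
A sensor detects the position of a reflection but not its angle. We therefore need a horseshoe whose expansion is visible in the positions. This is the only place where analyticity is used.

\begin{lemma}
\label{l:prune}
Let $\Lambda$ be a horseshoe in the interior of $M$, let $\psi\not\equiv0$ be analytic on $M$, and let
\[
F=\{z\in\Lambda:\psi(z)=0\ \text{ or }\ dx|_{E^u(z)}=0\}\,.
\]
For each $\eta>0$ there is a horseshoe $\Lambda'\subset\Lambda\setminus F$ with $h(\Lambda')>h(\Lambda)-\eta$.
\end{lemma}
\begin{proof}
An analytic function which vanishes on the unstable manifold $W^u(z)$ of some $z\in\Lambda$ vanishes identically. Indeed, $W^u(z)$ is dense in a mixing component of $\Lambda$, so its closure contains the local unstable manifolds of all points of that component. These cut each segment of an open family of transversals in infinitely many points.

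The curve $W^u(z)$ is connected and analytic. It follows that neither $\psi$ nor $dx$ vanishes identically on any of its arcs, so their zeros on it have finite order. Local unstable manifolds depend continuously on the base point in the $C^\infty$ topology. By compactness and Rolle's theorem, there is $D$ such that each of them contains at most $D$ points of $F$.

Code $\Lambda$ by an irreducible subshift of finite type, using a fine Markov partition. At most $D$ points of $F$ share the same letters at all places $\leq0$. Fix $\ell$. Since $F$ is closed, there is $\ell'$ such that every word on $[-\ell',0]$ has at most $D$ continuations to $[-\ell',2\ell]$ whose cylinder meets $F$. Forbidding all these continuations defines a subshift of finite type disjoint from $F$.

To estimate its entropy, build words by appending blocks of length $\ell$. When the block on $(n,n+\ell]$ is appended, each $k\in(n-\ell,n]$ has at most $D$ forbidden continuations on $(k,k+2\ell]$. We avoid them all by excluding at most $D\ell$ blocks. By the Perron--Frobenius theorem at least $ce^{\ell h(\Lambda)}-D\ell$ blocks remain, with $c>0$ independent of $\ell$. So the entropy is at least $\ell^{-1}\log(ce^{\ell h(\Lambda)}-D\ell)$, which tends to $h(\Lambda)$. For large $\ell$, an irreducible component of maximal entropy gives $\Lambda'$.
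\end{proof}

On a horseshoe where $dx|_{E^u}\neq0$, short unstable arcs are graphs over $x$. Let $W(z,s)$ be the closed unstable arc through $z$ lying over $[x_0(z)-s,x_0(z)+s]$, and put
\[
J_k(z)=\Big|\frac{dx_k}{dx_0}\Big|\ \text{ along }E^u(z)\,,\qquad\text{so that}\quad J_{k+l}(z)=J_k(z)J_l(f^kz)\,.
\]

\begin{proposition}
\label{p:horseshoe}
There are a horseshoe $\Lambda$ in the interior of $M$, a closed neighbourhood $\Gamma^+$ of $\overline\Gamma$, and constants $q_1\in(0,q)$, $\delta,\gamma,\chi_0>0$ and $C_0,j_0\geq1$, such that for all $z,w\in\Lambda$ and $k\geq0$:
\begin{itemize}
\item[(H1)] $dx|_{E^u(z)}\neq0$ and $\cos\alpha_0(z)\neq0$;
\item[(H2)] $J_k(z)\geq C_0^{-1}e^{\chi_0k}$; moreover $J_k(z)\geq4$ if $k\geq j_0$, and $x_k(z)\neq x_0(z)$ if $0<k<j_0$;
\item[(H3)] $\mathcal H^\delta(\Lambda\cap W(z,s))$ is comparable with $s^\delta$, uniformly for small $s$;
\item[(H4)] $J_k(z)^\delta\,q_1^{N_k(w)}\geq C_0^{-1}e^{\gamma k}$, where $N_k(w)=\#\{1\leq j\leq k:x_j(w)\in\Gamma^+\}$.
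\end{itemize}
\end{proposition}
\begin{proof}
Take an ergodic $\mu$ with $h_\mu>-\mu(\Gamma)\log q$. It has no atoms, because $h_\mu>0$. It also gives no mass to any fibre $\{x=x^*\}$. Otherwise, by recurrence, for some $j\geq1$ infinitely many directions at $x^*$ would return to $x^*$ after $j$ reflections. By analyticity all directions would do so, and this is false for small $\alpha>0$.

Thus $\mu(\overline\Gamma)=\mu(\Gamma)$. We can choose $\Gamma^+$, a number $\omega>\mu(\Gamma^+)$, $q_1<q$ and a small $\eta>0$ such that
\begin{equation}
\label{slack}
(h_\mu-3\eta)\,\frac{\chi-\eta}{\chi+\eta}>-\omega\log q_1\,,
\end{equation}
where $\chi$ is the positive exponent of $\mu$. Apply Theorem \ref{t:katok} $i)$ on $\partial\Omega\times S^1$ with the open set $\mathcal V=\{\mu':\mu'(\Gamma^+)<\omega\}$. The horseshoe avoids $\partial M$, which consists of non-hyperbolic fixed points. By transitivity and the symmetry $\xi\mapsto-\xi$ we may assume that it lies in the interior of $M$. Limits of empirical measures on it belong to $\mathcal V$ and $\Gamma^+$ is closed, so $N_k(w)\leq\omega k+C$ uniformly.

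Lemma \ref{l:prune} with $\psi=\cos\alpha$ gives a smaller horseshoe with (H1). On it $J_k$ is comparable with $\|Df^k|_{E^u}\|$. This gives the first two assertions of (H2), with $\chi_0=\chi-\eta$ and some $j_0$. Apply the lemma again with $\psi=\prod_{0<k<j_0}\sin^2\pi(x_k-x_0)$, which is nonzero for small $\alpha>0$. We obtain $\Lambda$ with (H1), (H2) and $h(\Lambda)>h_\mu-3\eta$.

Property (H3) is Theorem \ref{t:katok} $ii)$. The pressure equation gives $\delta\geq h(\Lambda)/(\chi+\eta)$, so (H4) follows from \eqref{slack}, after enlarging $C_0$.
\end{proof}

\subsection{A random splitting}
Let $\chi_1>0$ be such that $e^{\chi_1}$ bounds both $J_1$ and the Lipschitz constant of $f$. Fix $\theta>0$ and an integer $B\geq2$ with
\begin{equation}
\label{constants}
q(1-20C_0\theta)\geq q_1\,,\qquad (B-1)\chi_0>3\chi_1\,.
\end{equation}
Let $1/\e$ be a large integer, and put
\[
L=\big\lfloor\sqrt{\log(1/\e)}\big\rfloor\,,\qquad\rho=\e\, e^{3\chi_1L}\,.
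\]
From now on $o(1)$ refers to $\e\to0$, and $c,C$ are positive constants independent of $\e$. Note that $e^{CL}=\e^{-o(1)}$. Unstable arcs have bounded curvature and $\log J_1$ is H\"older continuous on $\Lambda$. Hence, uniformly for $z,z'\in\Lambda$ and $0\leq k\leq(B+1)L$,
\begin{equation}
\label{distortion}
\begin{aligned}
|dx_k/dx_0|&=(1+o(1))J_k(z)&\quad&\text{on }W(z,\e)\,,\\
J_k(z')&=(1+o(1))J_k(z)&&\text{if }\operatorname{dist}(z,z')\leq\sqrt\e\,.
\end{aligned}
\end{equation}

For each cell $[l\e,(l+1)\e)$ of $\R/\Z$ choose a point $\zeta_l$ in the cell and a label in $\{1,\dots,m\}$, all uniformly and independently. Give the $l$-th label to the arc $[\zeta_l,\zeta_{l+1}]$. Let $\Gamma_i$ be the set of points of $\Gamma$ at distance less than $\theta\e$ from an arc with label $i$. This is an $m$-splitting of $\Gamma$ into finite unions of arcs.

\begin{proposition}
\label{p:escape}
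Fix $\sigma\in(0,1)$. With probability tending to $1$ as $\e\to0$, the splitting has the following property: for every $r$-schedule with dwell time $\e^\sigma$, some ray has no reflection in $\overline\Sigma$.
\end{proposition}

Theorem \ref{t:main} $ii)$ follows from this and Theorem \ref{t:rays} $ii)$, by taking $\e$ small with $\e^\sigma\leq T_0$. The rest of the section proves the proposition.

Let $A$ be a set of at most $r$ labels. A point $x$ is \textit{safe for $A$} if $x\notin\Gamma^+$, or if no arc with label in $A$ comes within $10C_0\theta\e$ of $x$. The expected number of points $\zeta_l$ within this distance of $x$ is $20C_0\theta$. By \eqref{constants}, a point of $\Gamma^+$ is therefore safe with probability at least $q_1$. Safety of $x$ depends only on the cells which meet $[x-2\e,x+2\e]$. Consequently:
\begin{itemize}
\item[(I)] events which concern the safety of points in sets at mutual distance greater than $5\e$ are independent.
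\end{itemize}

We follow rays in rounds of $L$ reflections. Fix an $\e^2$-dense set $\mathcal N\subset\Lambda$ with $\#\mathcal N\leq C\e^{-4}$. For $z\in\mathcal N$, fix a maximal set $\mathcal C(z)\subset\Lambda\cap W(z,\theta\e)$ such that the points $x_L(w)$, $w\in\mathcal C(z)$, are at mutual distance at least $100C_0\e$. Its elements are the \textit{children} of $z$. For each child $w$, fix $\hat w\in\mathcal N$ within $\e^2$ of $f^Lw$. None of these choices is random. By \eqref{distortion} and (H3),
\begin{equation}
\label{counting}
\begin{gathered}
\#\mathcal C(z)\geq cJ_L(z)^\delta\,,\\
\#\Big\{w'\in\mathcal C(z):|x_0(w')-x_0(w)|\leq\frac{12\e}{J_j(z)}\Big\}\leq C\Big(\frac{J_L(z)}{J_j(z)}\Big)^\delta
\end{gathered}
\end{equation}
for $w\in\mathcal C(z)$ and $0\leq j\leq L$. Here we used $J_L(z)/J_j(z)\geq C_0^{-1}$.

A \textit{word} is a sequence $\A=(A_1,\dots,A_L)$ of sets of at most $r$ labels. A child $w$ \textit{survives} $\A$ if $x_k(w)$ is safe for $A_k$ for all $1\leq k\leq L$. The point $z$ is \textit{good for} $\A$ if at least $L^3$ of its children survive $\A$. Lastly, $z$ is $(j,s)$-\textit{spread} if $x_1(z),\dots,x_j(z)$ are at mutual distance at least $s$.

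The next proof is the weighted second moment method used by Lyons \cite{Lyons} for percolation on trees. It is here that the value of the threshold enters, through (H4).

\begin{lemma}
\label{l:second}
There is $c_0>0$ such that, for small $\e$, every $(L,\rho/2)$-spread $z\in\mathcal N$ is good for any given word $\A$ with probability at least $c_0$.
\end{lemma}
\begin{proof}
Write $J_k=J_k(z)$ and $n=\#\mathcal C(z)$. Let $S_w$ be the event that $w$ survives, and let $p_k(w)$ be the probability that $x_k(w)$ is safe for $A_k$. All the points $x_k(w)$ lie within $o(\rho)$ of $x_k(z)$. By (I), different values of $k$ are independent, and $\Prob(S_w)=\prod_kp_k(w)\geq q_1^{N_L(w)}$.

Given two children $w,w'$, let $j$ be the largest $k\in[0,L]$ for which $J_k|x_0(w)-x_0(w')|\leq12\e$. For $k>j$ we have $|x_k(w)-x_k(w')|>5\e$, by \eqref{distortion}. Using (I) for these $k$, and discarding the condition on $w$ for $k\leq j$, we get
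\[
\frac{\Prob(S_w\cap S_{w'})}{\Prob(S_w)\Prob(S_{w'})}\leq\prod_{1\leq k\leq j}\frac1{p_k(w)}\leq q_1^{-N_j(w)}\,.
\]
The random variable $Z=n^{-1}\sum_w\mathbf 1_{S_w}/\Prob(S_w)$ has mean $1$. By \eqref{counting} and (H4),
\[
\mathbb E Z^2\leq\frac C{n^2}\sum_w\sum_{j=0}^L\Big(\frac{J_L}{J_j}\Big)^\delta q_1^{-N_j(w)}\leq C\sum_{j\geq0}e^{-\gamma j}\leq C\,.
\]
The Paley--Zygmund inequality gives $\Prob(Z\geq1/2)\geq c_0$. On this event the number of survivors is at least $\frac n2\min_w\Prob(S_w)\geq ce^{\gamma L}\geq L^3$, again by \eqref{counting} and (H4).
\end{proof}

A probability bounded below does not allow a union bound over $\mathcal N$. We gain what is needed by considering two rounds together.

\begin{lemma}
\label{l:renewal}
With probability tending to $1$, the following holds for all $(2L,\rho)$-spread $z\in\mathcal N$ and all words $\A,\A'$. If $z$ is good for $\A$, then at least $c_0L^3/2$ of its children $w$ survive $\A$ and have $\hat w$ good for $\A'$.
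\end{lemma}
\begin{proof}
Fix $z,\A,\A'$. The event $G_w$ that $\hat w$ is good for $\A'$ concerns the safety of the points in the sets
\[
P_{w,k}=\{x_k(v):v\in\mathcal C(\hat w)\}\,,\qquad1\leq k\leq L\,.
\]
Put $J=J_k(f^Lz)\geq C_0^{-1}$. By \eqref{distortion}, $P_{w,k}$ lies within $2\theta\e J+\e^2e^{\chi_1L}\leq\e J$ of $x_{L+k}(w)$. For distinct children, $|x_{L+k}(w)-x_{L+k}(w')|\geq50C_0\e J$. Hence $P_{w,k}$ and $P_{w',k}$ are more than $5\e$ apart.

Moreover, $P_{w,k}$ and $x_k(\hat w)$ lie within $C\e e^{2\chi_1L}=o(\rho)$ of $x_{L+k}(z)$. The events $S_w$ concern points within $o(\rho)$ of $x_1(z),\dots,x_L(z)$. As $z$ is spread, (I) shows that the $G_w$ are independent of each other and of the whole family $(S_w)$. Also each $\hat w$ is $(L,\rho/2)$-spread, so that $\Prob(G_w)\geq c_0$.

Condition on the set of survivors. If it has at least $L^3$ elements, Chernoff's inequality shows that the conclusion fails with probability at most $e^{-c_0L^3/8}$. There are at most $C\e^{-4}2^{2mL}\leq e^{CL^2}$ triples $(z,\A,\A')$, and the lemma follows.
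\end{proof}

The last lemma transfers children from a point of $\mathcal N$ to a nearby unstable arc.

\begin{lemma}
\label{l:companion}
There is $\kappa>0$ such that the following holds for small $\e$. Let $z\in\mathcal N$ and $z^*\in\Lambda$, with $\operatorname{dist}(z,z^*)\leq\kappa\e$. For each child $w$ of $z$ there is $w^*\in\Lambda\cap W(z^*,2\theta\e)$ such that
\[
|x_k(w^*)-x_k(w)|\leq\theta\e\quad(k\geq0)\,,\qquad\operatorname{dist}(f^Lw^*,\hat w)\leq\kappa\e\,.
\]
\end{lemma}
\begin{proof}
The unstable arcs through $z$ and $z^*$ are graphs with bounded second derivatives, and their slopes at $z$ and $z^*$ differ by $o(1)$. Hence $w$ lies within $(C\kappa+o(1))\e$ of the second arc. Let $w^*$ be the intersection of this arc with the local stable manifold of $w$. It belongs to $\Lambda$ by the local product structure. Uniform transversality and contraction give
\[
\operatorname{dist}(f^kw,f^kw^*)\leq(C\kappa+o(1))\,\e\, e^{-ck}\,,\qquad k\geq0\,,
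\]
with $C$ independent of $\kappa$. Choose $\kappa$ with $C\kappa<\theta$, and note that $\theta\e e^{-cL}+\e^2\leq\kappa\e$ for small $\e$.
\end{proof}

\subsection{Construction of the escaping ray}
To iterate Lemma \ref{l:renewal} we must keep the points spread and the reflections away from the switching times. We do so by discarding a few children $B$ rounds in advance, as in the games of Schmidt \cite{Schmidt} and McMullen \cite{McMullen}.

\begin{proof}[Proof of Proposition \ref{p:escape}]
Fix a splitting as in Lemma \ref{l:renewal} and a schedule with dwell time $\e^\sigma$. The smallness required of $\e$ below does not depend on the schedule. Put $A(t)=\emptyset$ for $t<0$.

\textbf{Step 1.} Take $y_0=z_0\in\mathcal N$ and $I_0=W(y_0,3\theta\e)$. Define $t_0$ on $I_0$ by $dt_0=\cos\alpha_0\,dx_0$, so that each point of $I_0$ becomes a ray. By \eqref{variation},
\begin{equation}
\label{times}
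dt_k=\cos\alpha_k\,dx_k\quad\text{on }I_0\,,\qquad k\geq0\,.
\end{equation}
We choose the additive constant so that $t_k<0$ on $I_0$ for all $k\leq(B+1)L$.

We shall construct $y_n\in I_0\cap\Lambda$ and $z_n\in\mathcal N$, with $\operatorname{dist}(f^{nL}y_n,z_n)\leq\kappa\e$, and nested arcs
\[
I_n=f^{-nL}\,W(f^{nL}y_n,3\theta\e)\,.
\]
Given $y_n$ and $z_n$, apply Lemma \ref{l:companion} with $z^*=f^{nL}y_n$. Each child $w$ of $z_n$ gives a \textit{candidate} $y_{n+1}=f^{-nL}w^*$, $z_{n+1}=\hat w$. Its arc $I_{n+1}$ lies in $I_n$, by \eqref{distortion} and (H2). We use $s=x_{(n+1)L}$ as a coordinate on $I_n$. In this coordinate the candidate arcs have length $6\theta\e$, and their centres are at least $(100C_0-2\theta)\e$ apart. Thus an interval of length less than $\e$ meets at most one of them.

\textbf{Step 2.} Call an arc \textit{regular at $k$} if, at all of its points,
\begin{equation}
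\label{regular}
t_k\text{ is not a switching time}\,,\qquad|x_k-x_{k'}|\geq2\rho\quad\text{for }k-2L\leq k'<k\,.
\end{equation}
We claim that all but at most $L(2L+1)$ candidate arcs in $I_n$ are regular at every $k$ with $(n+B)L<k\leq(n+B+1)L$. Such candidates are called \textit{admissible}. It suffices to show that each of the $2L+1$ conditions in \eqref{regular} excludes at most one candidate.

On $I_n$ the points $(x_j,\alpha_j)$, for $nL\leq j\leq k$, stay within $\e^{1-o(1)}$ of $f^jy_n\in\Lambda$. By (H1) and \eqref{times}, $t_k$ is strictly monotone on $I_n$, with oscillation less than $\e^\sigma$. So the first condition fails at one point at most.

If $k-k'<j_0$, the second condition holds on all of $I_n$, by (H2) and compactness. If $k-k'\geq j_0$, then \eqref{distortion} and (H2) give $|dx_{k'}|\leq(\frac14+o(1))|dx_k|$, whence
\[
\Big|\frac{d(x_k-x_{k'})}{ds}\Big|\geq\frac1{2C_0}\,e^{(B-1)\chi_0L}\quad\text{on }I_n\,.
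\]
The oscillation of $x_k-x_{k'}$ is $o(1)$. The condition therefore fails on a single interval, of length at most $8C_0\rho\, e^{-(B-1)\chi_0L}$. This is less than $\e$ by \eqref{constants}, and the claim is proved.

\textbf{Step 3.} We choose an admissible candidate in every round. For $n<B$ any will do; one exists because there are at least $L^3$ children.

For $n\geq B$, the earlier choices make $I_n$ regular at all $k\in(BL,(n+B)L]$, and in particular at all $k\in(nL,(n+2)L]$. This has two consequences. First, $z_n$ is $(2L,\rho)$-spread, since $\kappa\e e^{2\chi_1L}=o(\rho)$. Second, for these $k$ the set $A(t_k)$ is constant on the connected arc $I_n$. So the words
\[
\A^j=\big(A(t_{jL+1}),\dots,A(t_{jL+L})\big)\,,\qquad j=n,\,n+1\,,
\]
are already determined.

The word $\A^B$ consists of empty sets, so $z_B$ is good for it. Suppose that $z_n$ is good for $\A^n$. By Lemma \ref{l:renewal}, at least $c_0L^3/2$ children $w$ survive $\A^n$ and have $\hat w$ good for $\A^{n+1}$. Since $c_0L^3/2>L(2L+1)$, one of them, say $w_n$, gives an admissible candidate. We choose it. Then $z_{n+1}$ is good for $\A^{n+1}$, and the induction continues.

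\textbf{Step 4.} Let $y\in\bigcap_nI_n$. Its reflections with index at most $BL$ occur at negative times. Let $n\geq B$ and $1\leq k\leq L$. Since $y\in I_{n+1}$, we obtain from \eqref{distortion}, (H2) and Lemma \ref{l:companion} that
\[
|x_{nL+k}(y)-x_k(w_n)|\leq6C_0\theta\e+\theta\e\leq7C_0\theta\e\,.
\]
The point $x_k(w_n)$ is safe for $A(t_{nL+k}(y))$. Hence $x_{nL+k}(y)$ either lies outside $\overline\Gamma$, or is at distance at least $3\theta\e$ from every arc with an active label. In both cases it lies outside the closure of every active sensor. As $t_{nL+k}(y)$ is not a switching time, this reflection is not in $\overline\Sigma$.
\end{proof}

\section{Higher-dimensional case}
\label{s:higher}
For $d\geq3$ we have no invariant collars. We remove the nearly gliding rays by short deterministic interruptions of the random schedule.

\begin{proof}[Proof of Theorem \ref{t:higher}]
Let $R=\operatorname{diam}\Omega$ and $\htop<\beta<-\log(1-r/m)$. Let $\lambda\leq1$ be such that every ball of radius $\lambda$ in $\partial\Omega$, for the Euclidean distance, lies in one sensor. Put
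\[
b=\frac\lambda{4m}\,,\quad N=1+4me^{H(1+R)}\,,\quad S_0=2+\frac{\beta NR}{\beta-\htop}\,,\quad a=be^{-H(S_0+2+R)}\,.
\]
Take $T_*$ from Lemma \ref{l:random}, and let $T_0\leq T_*$; in particular $T_0<b/4$. By \eqref{logtau}, two chords of a ray which both meet a time interval of length $S$ have ratio at most $e^{H(S+R)}$.

A \textit{sweep} activates the sensors $1,\dots,m$ in turn, each for a time in $[2b,3b]\cap T_0\Z$. It lasts less than $\lambda$, so all the boundary points which a ray visits during it lie in one sensor. Hence it catches every gliding ray, and every ray whose chords meeting the sweep all have length at most $b$. Repeat the sweep over the whole time axis, with a period in $[S_0,S_0+1]\cap T_0\Z$, and let $Y$ be the set of rays caught by no sweep.

A ray of $Y$ has a chord longer than $b$ in each sweep. Therefore all its chords have length at least $a$. Moreover it has at most $N$ reflections in the $b$-neighbourhood of any sweep, which is an interval of length at most $4mb\leq1$. In particular $Y\subset X_K$, where $K=\{z:\tau(f^kz)\geq a\text{ for all }k\in\Z\}$.

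Apply Lemma \ref{l:cover} with $\Gamma'=\partial\Omega$, and with $\Theta$ the set of times $t\geq a$ outside these neighbourhoods. For $y\in Y$,
\[
n_T(y)\geq\#\{k:0\leq t_k\leq T\}-NT/S_0-O(1)\,.
\]
By \eqref{pressure} with $g=\beta$,
\[
\limsup_{T\to\infty}\frac1T\log\sum_{y\in E_T}e^{-\beta n_T(y)}\leq-\frac{\beta-\htop}R+\frac{\beta N}{S_0}<0\,.
\]
So some schedule catches all of $Y$ at times away from the sweeps. We use it between the sweeps for $t\geq0$. This gives a schedule on $\R$ which catches every ray.

Finally, a bounded interval suffices. Otherwise there are rays $y_n$ not caught during $(-n,n)$. On any fixed bounded interval their chords eventually have length at least $a$, so a subsequence converges to a ray. Being caught is an open condition, so this ray is never caught, a contradiction. We translate time by a multiple of $T_0$ and apply Theorem \ref{t:rays} $i)$.
\end{proof}

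\section{Applications and future directions}
\label{s:applications}
In an ellipse and in a ball $\htop=0$, since each ergodic measure is carried by finitely many curves. There one sensor at a time suffices, for any $m$. In the opposite direction, rounding a square produces an entropy larger than $\log2$. The proof uses the anti-integrable limit of Aubry and Abramovici \cite{AA}.

\begin{proposition}
\label{p:square}
There are analytic ovals, arbitrarily close to a square in the Hausdorff distance, with $\htop\geq\log(1+\sqrt2)$.
\end{proposition}
\begin{proof}
Take the square with vertices $v_j=e^{i\pi j/2}$, and convolve its support function with the periodic heat kernel at time $s>0$. The radius of curvature becomes a sum of four heat kernels with positive weights, so we get an analytic oval. Let $P_s(\psi)$ be its boundary point with outer normal $e^{i\psi}$. As $s\to0$, we have $P_s\to v_j$ and $P_s'\to0$ uniformly on $U_j=\{|\psi-\pi j/2|\leq3\pi/16\}$.

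Let $(a_k)_{k\in\Z}$ take values in $\{1,2,3\}$, with $|a_k-a_{k-1}|\leq1$, and let $j_0=0$, $j_{k+1}=j_k+a_k$. For $\psi_k\in U_{j_k}$, let $e_k$ be the unit vector from $P_s(\psi_k)$ to $P_s(\psi_{k+1})$. The law of reflection is
\[
\psi_k=\arg(e_{k-1}-e_k)\,,\qquad k\in\Z\,.
\]
As $s\to0$ the right-hand side tends uniformly to $\pi j_k/2+\pi(a_k-a_{k-1})/8$, which is interior to $U_{j_k}$, and its derivatives tend uniformly to zero. For small $s$, independently of $(a_k)$, it defines a contraction of $\prod_kU_{j_k}$ in the supremum distance. The fixed point is a billiard orbit which visits the four disjoint arcs $P_s(U_j)$ in the prescribed order. The number of allowed strings $(a_1,\dots,a_n)$ grows like $(1+\sqrt2)^n$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:two}]
The first assertion is Theorem \ref{t:main}. For the second, interpolate linearly between the support functions of a disc and of an oval from Proposition \ref{p:square}. In the normal angle coordinate, the extended billiard maps form a continuous path of $C^\infty$ diffeomorphisms of a torus. The topological entropy is continuous along such a path \cite{Katok,Newhouse}, so it takes all intermediate values.
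\end{proof}

In Theorem \ref{t:main} $ii)$ the splitting depends on the dwell time. On a Riemannian manifold of dimension three, one splitting can defeat all dwell times.

\begin{example}
\label{ex:cone}
Let $X$ be a closed hyperbolic surface, with two disjoint closed discs $D_1,D_2$. The horocycle flow is minimal \cite{Hedlund}. So there are $0<\eta<\ell$ such that every unstable horocycle arc of length $\ell$ contains, for each $i$, a closed subarc of length $\eta$ lying over the interior of $D_i$. In time $s=\log(\ell/\eta)$ the geodesic flow stretches length $\eta$ to length $\ell$. By nested arcs, for any sequence $(i_k)_{k\geq0}$ some geodesic lies in the interior of $D_{i_k}$ at time $ks$, for all $k$. Rescale the metric $g$ of $X$ so that $s=\pi/2$.

Consider $[1,2]\times X$ with the metric $d\varrho^2+\varrho^2g$. The outer boundary $\{2\}\times X$ satisfies the geometric control condition, because $(\varrho^2)''=2$ along geodesics and inner reflections increase $\varrho'$. Split it into $\Gamma_i=\{2\}\times(X\setminus D_i)$, $i=1,2$.

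The cone over a geodesic of $X$ is flat. Thus a ray with $\min\varrho=\sqrt2$ reflects only on the outer boundary, at times $t_0+2\sqrt2\,k$, and it advances by $\pi/2$ along a geodesic of $X$ between reflections. Take any $1$-schedule with locally finitely many switches. Choose $t_0\in(0,2\sqrt2)$ so that none of these times is a switching time, and choose $i_k$ with $A(t_0+2\sqrt2\,k)\subset\{i_k\}$. The corresponding ray has no reflection in $\overline\Sigma$. By the Gaussian beam construction \cite{Ralston}, the schedule is not observing.
\end{example}

We leave the following questions open.
\begin{itemize}
\item Is there a splitting of the boundary of an oval which, as in Example \ref{ex:cone}, defeats all dwell times at once?
\item Does Theorem \ref{t:main} $ii)$ hold for all $C^\infty$ ovals? Only Proposition \ref{p:horseshoe} would have to be proved again.
\item Is the condition in Theorem \ref{t:higher} sharp for $d\geq3$?
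\item How does the least observation time depend on the splitting as $r/m$ approaches the threshold from above?
\end{itemize}

\section{Conclusion}
In an analytic oval, the critical fraction of boundary sensors which must be active, if every splitting of $\Gamma$ is to be usable with a common switching time, is $1-e^{-h_\Gamma}$. Above this value all sufficiently small switching times are allowed, and for the whole boundary the sufficient condition extends to higher dimensions, with a switching time depending on the splitting. Below it, for any prescribed dwell time, a fine random splitting defeats every schedule with high probability, although the sensors observe the wave when used together.

\end{document}
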